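\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sat}{\operatorname{Sat}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Optimal Assignment Problem for a Random Kernel]
{The Optimal Assignment Problem \\ for a Random Kernel on $\Z^d$}
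\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90B80; Secondary 60K35, 82B44, 15A80}

\begin{abstract}
A finite square matrix with independent, continuously distributed
entries has almost surely a unique optimal assignment, and so it is
strongly regular by a theorem of Butkovi\v{c} and Hevery. We prove the
corresponding statement for the infinite matrix given by i.i.d.\
weights on the edges of $\Z^d$, when $d\geq3$. There is only one
translation invariant assignment of maximal mean weight, it is a
deterministic function of the weights, and it is singled out by
strictly complementary potentials. It follows that the ground state
of the random dimer model on a large torus converges locally, is
essentially unique, and has an asymptotically Gaussian energy. The main
step is to exclude a single doubly infinite string of positive density
from the saturation graph. We show that such a string would force the
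potentials to grow faster than linearly.
\end{abstract}
\maketitle

\section{Introduction}

An assignment of a real square matrix picks one entry in each row and
each column. It is optimal when the sum of these entries is as large
as possible, and this largest sum is the max-plus permanent of the
matrix. By a theorem of Butkovi\v{c} and Hevery~\cite{BH}, the optimal
assignment is unique precisely when the matrix is \emph{strongly
regular}, meaning that some vector has exactly one preimage under the
associated max-plus operator. The exceptional matrices lie in finitely
many hyperplanes. Thus a finite matrix drawn at random is strongly
regular.

Akian, Gaubert and Kolokoltsov~\cite{AGK} carried the theorem
of~\cite{BH} over to countable state spaces. Their proof identifies
two obstructions to strong regularity, both located in the
\emph{saturation graph}, which consists of the entries at which a dual
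solution is tight. One is a circuit. The other is a \emph{string},
that is, a doubly infinite path along which the assignment can be
shifted. When neither is present, their ``perestroika'' algorithm
makes all the unused dual inequalities strict.

This raises the question of whether an infinite matrix drawn at random
is still strongly regular. A circuit imposes a linear relation on
finitely many entries, so it has probability zero. A string imposes no
such relation, and in dimension one it does occur.

In this paper, we answer the question for i.i.d.\ weights on the edges
of $\Z^d$, $d\geq3$, the rows being the even sites and the columns the
odd sites. In statistical physics this is the \emph{random dimer
model} at zero temperature~\cite{CFG}. We show that there are no
strings. Hence the optimal invariant assignment is unique and is
determined by the weights. The case $d=2$ is borderline for our
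method, and we do not settle it.

Earlier uniqueness theorems of this kind rely on a tree structure or
on the possibility of leaving vertices unmatched. Aldous~\cite{Al}
proved the essential uniqueness of the optimal assignment in the mean
field model, and Galton--Watson trees are treated in~\cite{ELMP,KL}.
The closest work is that of Krishnan and Ray~\cite{KR}, who obtained
uniqueness and a central limit theorem for the ground state of the
\emph{monomer}-dimer model on $\Z^d$; see~\cite{MD} for other bipartite
graphs. They destroy doubly infinite paths by modifying the weights so
as to create a monomer. An assignment has no monomers, and no local
modification can cut a string. The case which is hard to exclude is
that of a single string occupying a positive fraction of the lattice.
It resembles the single domain wall to which Newman and
Stein~\cite{NS} reduced the uniqueness problem for the planar spin
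glass.

Our approach is the following. Suppose that there is a single string.
We let the weights of its edges vary in a large box, subject to the
optimum remaining the same. They then range over a polytope whose walls
bound the alternating sums of the weights over intervals of the
string. When a wall is crossed, the corresponding interval leaves the
string. An uncrossing argument shows that certain regions behind the
walls, which we call shadows, cannot overlap, so that long walls have
small shadows on average. An induction on scales shows that a wall
with a small shadow is far from the typical point of the polytope. It
follows that alternating sums over $K$ edges fluctuate by at least a
constant times $K^{2/5}$. In a box of side $n$, one can take $K$ of
order $n^d$, whereas these sums are differences of potentials and so
are $O(n)$.

The assumptions and the dual problem are presented in
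Section~\ref{sec-prelim}, and the results are stated in
Section~\ref{sec-main}. Walls and shadows are studied in
Section~\ref{sec-walls}, the induction on scales is carried out in
Section~\ref{sec-poly}, and the proofs are completed in
Section~\ref{sec-end}.

We finally indicate the origin of some ingredients. That fractional
perfect matchings in amenable graphs can be made integral outside a
family of lines was observed by Bowen, Kun and Sabok~\cite{BKS}; the
underlying counting argument is that of Burton and Keane~\cite{BK}.
The use of convexity under local changes of the disorder goes back to
Aizenman and Wehr~\cite{AW}. Lemma~\ref{lem-move} adapts the
Mermin--Wagner technique for hard constraints of
Richthammer~\cite{Ri} and of Mi\l o\'s and Peled~\cite{MP}. Related
questions for point processes are discussed in~\cite{HJW}.

\section{Assumptions and preliminary results}\label{sec-prelim}

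Let $X$ and $Y$ be the sets of even and odd sites of $\Z^d$, and let
$E$ be the set of nearest neighbour edges. When we write $e=xy$, it is
understood that $x\in X$ and $y\in Y$. A family of weights
$b=(b_e)_{e\in E}$ defines a kernel on $X\times Y$, with
$b_{xy}=-\infty$ when $x$ and $y$ are not adjacent. Its Moreau
conjugacies are
\[
(Bf)_x=\max_y\,(b_{xy}-f_y),\qquad (B^Tg)_y=\max_x\,(b_{xy}-g_x).
\]
Throughout the paper, we make the following assumption.
\begin{itemize}
\item[(DC)] The weights are i.i.d.\ and integrable, and their law has
a lower semicontinuous density $\varrho$.
\end{itemize}
This covers the uniform, exponential and Gaussian laws. Almost surely
the weights are \emph{generic}, meaning linearly independent over
$\Z$. We set $\Lambda_n=[-n,n]^d\cap\Z^d$, and denote by $E_n$ the set
of edges with both ends in $\Lambda_n$.

\begin{definition}
A \emph{fractional assignment} is a vector $p\in[0,1]^E$ such that
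$\sum_{e\ni z}p_e=1$ for every site $z$. It is an \emph{assignment} if
$p\in\{0,1\}^E$. A random fractional assignment is \emph{invariant} if
the joint law of $(b,p)$ is invariant under the translations of
$\Z^d$. It is \emph{optimal} if it maximises
\[
\cW(p):=\EE\sum_{e\ni0}b_ep_e
\]
among invariant fractional assignments. A \emph{factor} is a
measurable function of $b$ with values in $\R^E$ which commutes with
translations.
\end{definition}

An invariant assignment may involve randomness other than $b$. We now
turn to the dual problem.

\begin{definition}
A \emph{slack} is a vector $s\in[0,\infty)^E$ for which there is a
\emph{potential} $\Phi:\Z^d\to\R$, with $\Phi(0)=0$, such that
\begin{equation}\label{eq-slack}
b_e+s_e=\Phi(x)-\Phi(y)\qquad\text{for all }e=xy .
\end{equation}
\end{definition}

The existence of $\Phi$ means that the alternating sum of $b+s$ around
every cycle vanishes. This condition is linear and translation
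invariant.

\begin{lemma}\label{lem-div}
Let $s$ be a slack which is an integrable factor. Then
$\EE|\Phi(z)-\Phi(z')|\leq C|z-z'|$, and for any random fractional
assignments $p,q$,
\begin{equation}\label{eq-div}
\EE\Big|\sum_{e\in E_n}(b_e+s_e)(p_e-q_e)\Big|=o(n^d).
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq-slack}. Along a coordinate
direction, the increments of $\Phi$ over two steps form a stationary
ergodic sequence of mean zero. By the mean ergodic theorem,
$\max_{z\in\Lambda_n}\EE|\Phi(z)|=o(n)$. The sum in~\eqref{eq-div}
equals $\sum_z\pm\Phi(z)\sum_{e\in E_n,\,e\ni z}(p_e-q_e)$. The inner
sum is at most $1$ in absolute value, and it vanishes unless $z$ is
one of the $O(n^{d-1})$ boundary sites of $\Lambda_n$.
\end{proof}

We denote by $M_n^*$ the optimal assignment of the torus
$(\Z/2n\Z)^d$ with weights as in (DC), and by $V_n$ its weight.

\begin{proposition}\label{prop-dual}
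There exists an optimal invariant assignment, and its value $\cW^*$
is the limit of $2\,\EE V_n/(2n)^d$. There is a slack $s$, which is an
integrable factor, such that an invariant fractional assignment $p$
is optimal if and only if $s_ep_e=0$ almost surely for all $e$.
\end{proposition}
\begin{proof}
On the torus, linear programming duality provides a slack $s^n$
vanishing on $M_n^*$. We take the one of least Euclidean norm, so that
it commutes with translations. Since $\sum_e(b_e+s^n_e)p_e$ is the
same for $p=M^*_n$ and for $p\equiv1/(2d)$,
\begin{equation}\label{eq-torus}
\frac{2\,\EE V_n}{(2n)^d}=\EE\sum_{e\ni0}b_eM^*_{n,e}
=\frac1{2d}\,\EE\sum_{e\ni0}(b_e+s^n_e).
\end{equation}
In particular $\EE s_e^n$ is bounded. Let $(b,M,s^\infty)$ be a
subsequential limit in law of $(b,M_n^*,s^n)$. Then $M$ is an
invariant assignment, and $s:=\EE[s^\infty\mid b]$ is a slack and an
integrable factor. Put $\cW^*=\frac1{2d}\EE\sum_{e\ni0}(b_e+s_e)$.
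By~\eqref{eq-div} with $q\equiv1/(2d)$, every invariant $p$ satisfies
\[
\cW(p)=\cW^*-\EE\sum_{e\ni0}s_ep_e .
\]
Fatou's lemma in~\eqref{eq-torus} gives $\cW(M)\geq\cW^*$. So $M$ is
optimal, and $\cW^*$ is the maximum of $\cW$, which does not depend on
the subsequence.
\end{proof}

We fix this slack $s=s(b)$ and its potential $\Phi$. Borrowing the
terminology of~\cite{AGK}, we call $\sat=\{e\mid s_e=0\}$ the
\emph{saturation graph}. Almost surely it contains an assignment. A
\emph{line} is a doubly infinite simple path, and a \emph{string} is a
line of $\sat$ whose edges are alternately in and out of some
assignment contained in $\sat$.

\begin{proposition}\label{prop-sat}
Almost surely, $\sat$ is a forest whose lines are pairwise vertex
disjoint, and all the fractional assignments supported by $\sat$
coincide outside the strings.
\end{proposition}
\begin{proof}
By~\eqref{eq-slack}, a cycle in $\sat$ would contradict genericity.
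The union of the lines is thus an invariant forest without leaves. In
such a forest, the number of sites of $\Lambda_n$ of degree at least
$3$ is at most the number of edges leaving $\Lambda_n$. By invariance
there are no such sites, and the lines are disjoint.

Let $M$ be an assignment and $p$ a fractional assignment, both
supported by $\sat$. The vector $p-M$ sums to zero at each site. Its
support has no leaf, so it is a union of lines, along which the sign
of $p-M$ alternates. As $p-M$ is nonpositive on $M$ and nonnegative
elsewhere, these lines are strings.
\end{proof}

Let $S=S(b)$ be the union of the strings. We define a fractional
assignment $m=m(b)$ by setting $m_e=1/2$ on $S$, and by giving $m_e$
its forced value, $0$ or $1$, elsewhere. It is a factor, and
$s_em_e=0$ for all $e$.

\section{Main results}\label{sec-main}

All our results derive from the first one, which is proved in
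Sections~\ref{sec-walls} and~\ref{sec-poly}.

\begin{theorem}\label{th-string}
If $d\geq3$ and {\rm(DC)} holds, then almost surely the saturation
graph has no string.
\end{theorem}

\begin{theorem}\label{th-unique}
Let $d\geq3$ and assume {\rm(DC)}. There is an assignment $M(b)$,
which is a factor of the weights, with the following properties.

{\rm(i)} Every optimal invariant assignment, and more generally every
optimal invariant fractional assignment, is almost surely equal to
$M(b)$.

{\rm(ii)} Almost surely there are $f\in\R^Y$ and $g\in\R^X$ such that
$b_{xy}\leq g_x+f_y$, with equality exactly on $M(b)$, and the
differences $g_x+f_y-b_{xy}$, $xy\in E$, form an integrable factor. In
particular the kernel is strongly regular: $f$ is the only solution of
$Bh=g$, and $g$ is the only solution of $B^Th=f$.
\end{theorem}

The factor property in (ii) plays the role of the conditions at
infinity imposed on the potentials in~\cite{AGK}. For large finite
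problems, we obtain the following consequences.

\begin{corollary}\label{cor-torus}
Let $d\geq3$ and assume {\rm(DC)}.

{\rm(i)} If the torus carries the weights of $b$ in a fundamental
domain centred at the origin, then $\PP(M^*_{n,e}\neq M_e(b))\to0$ for
each edge $e$.

{\rm(ii)} If $M_n$ are random assignments of the tori whose expected
weight is $\EE V_n-o(n^d)$, then the expected number of edges on which
$M_n$ and $M_n^*$ differ is $o(n^d)$.

{\rm(iii)} If moreover $\EE b_e^2<\infty$ and $\{\varrho>0\}$ is an
interval, then $n^{-d/2}(V_n-\EE V_n)$ converges in law to a
nondegenerate Gaussian variable.
\end{corollary}

Some restriction on the dimension is needed.

\begin{ex}
If $d=1$, there are two assignments, and a unit translation exchanges
them. The whole of $\Z$ is a string, and no assignment is a factor.
\end{ex}

\begin{remark}
Proposition~\ref{prop-one} shows that there is at most one string in
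any dimension. The exponent $2/5$ of Section~\ref{sec-poly} could be
replaced by any $\gamma<1/2$, but the final contradiction requires
$\gamma d>1$. We therefore leave open the existence of a string when
$d=2$.
\end{remark}

\section{Cells, walls and shadows}\label{sec-walls}

We first examine how $m$ depends on finitely many weights.

\begin{lemma}\label{lem-energy}
Let $F\subset E$ be finite, and let $b'$ be obtained from $b$ by
resampling the weights in $F$ independently. Write $m'=m(b')$ and
$s'=s(b')$. Almost surely,
\begin{equation}\label{eq-energy}
\sum_{e\in E}(s_em'_e+s'_em_e)\leq\sum_{e\in F}(b'_e-b_e)(m'_e-m_e).
\end{equation}
Consequently, given the weights outside $F$, the vector $m$ is almost
surely determined by its restriction to $F$, and takes at most
$3^{|F|}$ values.
\end{lemma}
\begin{proof}
Let $\tilde b$ be an independent copy of $b$, with
$b'_F=\tilde b_F$. Let $A$ be an event depending on $\tilde b_F$ and
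on finitely many coordinates of $b$, and invariant under the exchange
of $b_F$ and $\tilde b_F$. For $L$ large, define $b^L$ by replacing
$b$ with $\tilde b$ on $F+z$, for each $z\in L\Z^d$ at which the
translate of $A$ occurs. These exchanges preserve the measure and
involve disjoint sets of variables, so $b^L$ has the law of $b$.

Write $m^L=m(b^L)$ and $s^L=s(b^L)$. Apply~\eqref{eq-div} with $p=m^L$
and $q=m$, once to $(b,s)$ and once to $(b^L,s^L)$, and subtract. The
law of $(b,b^L)$ is invariant under $L\Z^d$. So, for a fundamental
domain $D_L\subset E$ centred at the origin,
\[
\EE\sum_{e\in D_L}(s_em^L_e+s^L_em_e)
=\EE\sum_{e\in F}(b^L_e-b_e)(m^L_e-m_e).
\]
Let $b^\infty$ equal $b'$ on $A$ and $b$ otherwise. The fields $b^L$
and $b^\infty$ have the same law and agree on larger and larger boxes.
Approximating by functions of finitely many weights, we see that every
measurable function of $b^L$ converges in probability to the same
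function of $b^\infty$. By Fatou's lemma, \eqref{eq-energy} holds
after integration over $A$. Taking for $A$ the whole space shows that
both sides are integrable. Both are invariant under the exchange, and
the events $A$ approximate every event with this invariance. This
proves~\eqref{eq-energy}.

If $m=m'$ on $F$, then~\eqref{eq-energy} shows that $m'$ is supported
by $\sat(b)$ and $m$ by $\sat(b')$. By Proposition~\ref{prop-sat},
they can differ only on $S(b)\cap S(b')$, where both equal $1/2$.
\end{proof}

\begin{proposition}\label{prop-one}
Almost surely there is at most one string.
\end{proposition}
\begin{proof}
Otherwise there is a site $z$ such that $0$ and $z$ lie on different
strings with probability $\alpha>0$. We shall deduce that a sparse set
of weights satisfies too many approximate linear relations. Choose
$\delta>0$ so small that $\omega:=\sup_t\PP(|b_e-t|\leq3\delta)$
satisfies
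\begin{equation}\label{eq-omega}
4\cdot21^{2d}\,\omega^{\alpha/100}<1 .
\end{equation}
Up to sign, the variables $\Phi(v+z)-\Phi(v)$, $v\in\Z^d$, are
translates of each other. Hence there are $r$ and variables
$\Delta_v$, depending only on the weights within distance $r$ of $v$,
such that each inequality
\begin{equation}\label{eq-link}
|\Phi(v+z)-\Phi(v)-\Delta_v|\leq\delta
\end{equation}
fails with probability at most $\alpha/2$.

Let $T\subset E_n$ and $T'\subset\Lambda_n$ be random sets,
independent of $b$, which contain each element independently with
probability $\eps$. Restrict the strings to $\Lambda_n$ and delete the
edges of $T$. We call the resulting paths \emph{pieces}; there are at
most $|T\cap S|+O(n^{d-1})$ of them. Call $v\in T'$ a \emph{link} if
\begin{itemize}
\item $v$ and $v+z$ belong to $\Lambda_n$, lie on different strings,
and satisfy~\eqref{eq-link};
\item no edge of $T$ is within distance $r$ of $v$;
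\item $v$ is the only site of $T'$ in its piece.
\end{itemize}
Following a string from $v$ in a given direction, one meets $T$ or
leaves $\Lambda_n$ before meeting $T'$ with probability at least
$1/2$. So we can fix $\eps$ small enough that every $v$ with
$v,v+z\in\Lambda_n$ is a link with probability at least
$\eps\alpha/10$. Put $\nu=\eps|\Lambda_n|$. As $n\to\infty$, we have
$|T|/\nu\to d$ and $|T'|/\nu\to1$ in $L^1$. Therefore the event
\begin{equation}\label{eq-many}
|T|\leq2d\nu,\qquad|T'|\leq2\nu,\qquad
\text{there are at least }\alpha\nu/20\text{ links}
\end{equation}
has probability bounded away from zero.

A link $v$ joins the piece of $v$, its tail, to the different piece
of $v+z$, its head. Distinct links have distinct tails. A random
two-colouring of the pieces shows that there is a set $\cL$,
containing at least a quarter of the links, in which no tail is a
head. Merge each tail of $\cL$ with its head, and call the resulting
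sets \emph{clusters}. Since $s=0$ on the strings, on each cluster $C$
the potential is within $\delta$ of $\Psi+t_C$. Here $t_C$ is a
constant, and the function $\Psi$ is determined by $T$, $m$, $\cL$ and
the weights outside $T$. Rounding $t_C/\delta$, we get integers $k_C$
such that
\begin{equation}\label{eq-round}
\big|b_e-\Psi(x)+\Psi(y)-\delta(k_{C(x)}-k_{C(y)})\big|\leq3\delta
\qquad\text{for all }e=xy\in T\cap S .
\end{equation}

Consider the multigraph with the clusters as vertices and $T\cap S$ as
edges. On the event~\eqref{eq-many}, a spanning forest of it omits at
least $|\cL|-O(n^{d-1})\geq\alpha\nu/100$ edges. Condition on $T$,
$T'$ and the weights outside $T$, and fix possible values of $m$ and
$\cL$. Once the weights of the forest are given, \eqref{eq-round}
leaves at most $7$ choices for the increment of $k$ along each of its
edges. Every choice of these increments confines each omitted weight
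to an interval of length $6\delta$. So~\eqref{eq-round} is solvable
with probability at most $7^{|T|}\omega^{\alpha\nu/100}$. There are at
most $3^{|T|}$ values of $m$, by Lemma~\ref{lem-energy}, and
$2^{|T'|}$ values of $\cL$. By~\eqref{eq-omega}, the probability
of~\eqref{eq-many} tends to zero, a contradiction.
\end{proof}

By ergodicity, Theorem~\ref{th-string} can fail only in the following
situation, which we assume until the end of this section.
\begin{itemize}
\item[(SC)] Almost surely there is exactly one string.
\end{itemize}

\begin{lemma}\label{lem-ends}
With $b'$ as in Lemma~\ref{lem-energy}, almost surely each half of
$S(b)$ contains infinitely many edges of $S(b')$.
\end{lemma}
\begin{proof}
Approximate the event $\{e\in S\}$ by an event depending on finitely
many weights, and apply the ergodic theorem to $b$ and to $b'$. This
shows that $S(b)\triangle S(b')$ has density zero. It remains to check
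that both halves of $S(b)$ have positive upper density.

The sites of the string have a density $\rho>0$, so at least one half
does. If with positive probability the other half has density zero,
then this holds almost surely. Order the string so that this half
comes last. The order $\prec$ commutes with translations, whence
$\sum_{z\in\Lambda_n}\PP(0\prec z)=\sum_{z\in\Lambda_n}\PP(z\prec0)$.
But the first sum is $o(n^d)$, and the second is
$(\rho^2+o(1))|\Lambda_n|$.
\end{proof}

Let the \emph{cost} of traversing an edge $e$ be $-b_e$ from $X$ to
$Y$, and $b_e$ from $Y$ to $X$. A walk is \emph{admissible} for $m$ if
its steps from $X$ to $Y$ have $m_e<1$, and its steps from $Y$ to $X$
have $m_e>0$. Thus the edges of the string can be used in both
directions, and every other edge in exactly one. An admissible step
from $z$ to $z'$ costs $\Phi(z')-\Phi(z)+s_e$, and so
\begin{equation}\label{eq-closed}
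\text{every closed admissible walk has a nonnegative cost.}
\end{equation}
A \emph{chord} is an admissible simple path which joins two sites of
the string, and has no other site and no edge in common with it. The
\emph{excess} of an admissible walk between two sites of the string is
the cost of the closed walk obtained by returning along the string.
For an oriented cycle $Z$, let $\chi_Z\in\R^E$ be $1$ on its steps
from $X$ to $Y$, $-1$ on its other steps, and $0$ elsewhere.

By genericity, distinct chords have distinct excesses. Let
$\cR_\ell(e)$ be the event that, among the chords containing $e$,
there is one of least excess, and that it has at least $\ell$ edges.
Chords being finite,
\begin{equation}\label{eq-rare}
\theta(\ell):=\max_e\PP(\cR_\ell(e))\longrightarrow0
\qquad\text{as }\ell\to\infty .
\end{equation}

We next reduce to uniform weights. Independently for each $e$, draw
$t_e$ uniformly in $(0,\varrho(b_e))$. Let $\Theta_e$ be the closure
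of the component of the open set $\{\varrho>t_e\}$ which contains
$b_e$. Given the bounded interval $\Theta_e$, the weight $b_e$ is
uniform on it. Fix a finite set $F$, and condition on the weights
outside $F$ and on the box $\Theta=\prod_{e\in F}\Theta_e$. The
statements below hold for almost every value of these data.

Let $m^1,m^2,\dots$ be the finitely many values that $m$ takes on
subsets of $\Theta$ of positive volume. By Lemma~\ref{lem-energy}, the
sets $\{m=m^i\}$ and $\{m=m^j\}$ are separated, up to null sets, by a
hyperplane with the nonzero normal $(m^i-m^j)|_F$, which points
towards the former. So $\{m=m^i\}$ coincides almost everywhere with a
polytope $P^i$, the intersection of $\Theta$ with the corresponding
closed half-spaces. We call these polytopes \emph{cells}. They cover
$\Theta$, and~\eqref{eq-closed} holds for $m^i$ throughout $P^i$, by
continuity. Moreover,
\begin{equation}\label{eq-orthant}
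\begin{gathered}
\text{a point of $P^i$ stays in $P^i$ if, within $\Theta$, one raises
weights}\\
\text{with $m^i_e=1$ and lowers weights with $m^i_e=0$,}
\end{gathered}
\end{equation}
since such a change has a nonnegative scalar product with every
$m^i-m^j$.

\begin{lemma}\label{lem-wall}
Let $P,P'$ be cells with values $m,m'$ and strings $S\neq S'$, such
that $P\cap P'$ has dimension $|F|-1$. Then $m'=m+\frac12\chi_Z$,
where the cycle $Z$ consists of a chord for $m$ and a segment of $S$.
The cost of $Z$ vanishes on $P\cap P'$.
\end{lemma}
\begin{proof}
Some subpath of $S'$ joins two sites of $S$ and has no other site and
no edge in common with $S$. Otherwise $S\cap S'$ would be connected,
and Lemma~\ref{lem-ends} would give $S=S'$. Close this subpath along
$S$ to form a cycle $Z$.

Take pairs in $P\times P'$ which satisfy~\eqref{eq-energy}, and whose
two members tend to a given point of $P\cap P'$. The slack of the
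first member is zero on $S$ and tends to zero on each edge of $S'$.
By~\eqref{eq-slack}, the cost of $Z$ vanishes on $P\cap P'$. The
weights outside $F$ are generic, so $\chi_Z|_F\neq0$. Both $\chi_Z|_F$
and $(m'-m)|_F$ are normal to $P\cap P'$, so they are proportional.

The same holds on every finite set $F'\supset F$. Indeed, $P$ and $P'$
are almost surely sections of two cells associated with $F'$. These
two cells meet in dimension $|F'|-1$, because almost every section of
a polytope of dimension at most $|F'|-2$ has dimension at most
$|F|-2$. So the previous argument applies to them. Therefore
$m'-m=t\chi_Z$ on $E$. On $Z\setminus S$ we have $m'_e=1/2$ and
$m_e\in\{0,1\}$, so $t=1/2$ for a suitable orientation of $Z$. Since
$0\leq m'\leq1$, this orientation is admissible for $m$.
\end{proof}

Given a cell $P$, orient its string, and list the edges of $S\cap F$
in order as $e_1,\dots,e_N$. Let $\xi_i=\pm b_{e_i}$ be the cost of
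traversing $e_i$ forwards. Fixing the weights in $F\setminus S$, we
obtain a section $Q\subset\R^N$ of $P$.

Consider a facet of $P$ which is not contained in the boundary of
$\Theta$, and whose equation involves some $\xi_i$. We call it a
\emph{wall}. It is covered by the other cells meeting it in dimension
$|F|-1$. Their strings differ from $S$, as one sees from the normal
vector. By Lemma~\ref{lem-wall}, $Q$ is therefore of the following
type.

\begin{definition}\label{def-shadow}
An \emph{interval polytope} is a polytope $Q\subset\R^N$ of positive
volume, given by finitely many \emph{constraints}
\[
\sigma(\xi)=a_\sigma\pm\sum_{i\in J_\sigma}\xi_i\geq0,
\]
where each $J_\sigma$ is an interval of integers. They include the
$2N$ constraints defining an ambient box. A constraint is an
\emph{upper} one if its sign is $-$.

The \emph{shadow} $Q_i(\ell)$ is the set of points $\eta$ of the
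ambient box for which there are a constraint $\sigma$ and points
$\xi^-,\xi^+\in Q$ such that
\begin{itemize}
\item $|J_\sigma|\geq\ell$, $\sigma(\eta)<0$ and
$\sigma(\xi^-)=\sigma(\xi^+)=0$;
\item $\eta-\xi^-$ is supported by $\{j\in J_\sigma\mid j<i\}$, and
$\eta-\xi^+$ by $\{j\in J_\sigma\mid j>i\}$;
\item the nonzero coordinates of $\eta-\xi^-$ and $\eta-\xi^+$ all
have the same sign.
\end{itemize}
\end{definition}

The next result is the key step of the proof.

\begin{proposition}\label{prop-shadow}
Let $Q$ be the section which contains the actual weights. Then
\[
\EE\sum_{i=1}^N\frac{\vol Q_i(\ell)}{\vol Q}\leq\theta(\ell)\,|F| .
\]
\end{proposition}
\begin{proof}
For a cell $P$ whose string contains the edge $e=e_i$, let
$P(e)\subset\Theta$ be the union of the shadows $Q_i(\ell)$ of its
sections. By Fubini's theorem, it is enough to prove that, for fixed
$e$ and up to null sets, the sets $P(e)$ are pairwise disjoint and
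contained in $\cR_\ell(e)$.

Let $\eta\in P(e)$, with $\sigma,\xi^\pm$ as in
Definition~\ref{def-shadow}, and put $u=-\sigma(\eta)>0$. We may assume
that $\eta$ is generic, lies in only one cell $P'$, and that $m(\eta)$
is the value $m'$ of this cell. As $|J_\sigma|\geq3$, the constraint
$\sigma$ comes from a wall. So each of $\xi^\pm$ belongs to a
neighbouring cell, whose value is $m+\frac12\chi_Z$ for a cycle $Z$ of
cost $\sigma$. In passing from $\xi^\pm$ to $\eta$, we only lower the
costs of steps of $Z$ along $S$. That is, we raise weights where this
value is $1$ and lower weights where it is $0$.
By~\eqref{eq-orthant}, both neighbouring cells are $P'$. Thus
$\xi^\pm\in P'$ and $m'=m+\frac12\chi_Z$.

The segment of $S$ contained in $Z$, taken in the direction opposite
to $Z$, is a chord $R$ for $m'$. Its excess at $\eta$ is $u$. Write
$R=R_1eR_2$. Passing from one of the points $\xi^\pm$ to $\eta$ raises
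the costs of the steps of $R_1$ by a total of $u$, and leaves the
cost of every other step admissible for $m'$ unchanged. The other
point has the same property for $R_2$. Applying~\eqref{eq-closed} at
$\xi^\pm$, we see that an admissible walk between sites of $S'$ which
contains $R_1$ or $R_2$ has excess at least $u$ at $\eta$.

Now let $\tilde R=\tilde R_1e\tilde R_2$ be any chord for $m'$
containing $e$. It traverses $e$ in the same direction as $R$, so the
walks $R_1e\tilde R_2$ and $\tilde R_1eR_2$ are admissible. The cost
of returning along $S'$ is the difference of the values of one
function at the two endpoints. Hence, at $\eta$,
\[
\operatorname{excess}(R)+\operatorname{excess}(\tilde R)
=\operatorname{excess}(R_1e\tilde R_2)
+\operatorname{excess}(\tilde R_1eR_2)\geq2u .
\]
So $R$ is the chord of least excess containing $e$, and
$\cR_\ell(e)$ occurs at $\eta$. Moreover $\eta$ and $e$ determine $m'$
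and $R$, hence $Z$, hence $m=m'-\frac12\chi_Z$ and the cell $P$.
\end{proof}

\section{Interval polytopes: proof of Theorem~\ref{th-string}}
\label{sec-poly}

Let $Q$ be any interval polytope. We write $\PP_Q$ and $\EE_Q$ for the
uniform law on $Q$ and its expectation. For a nonempty set $I$ of
indices, put
\[
\sigma_I=\min\{\sigma\mid J_\sigma\supset I\}.
\]
This is a nonnegative concave function on $Q$, or is identically
$+\infty$. It increases with $I$. We shall prove that small shadows
force large fluctuations.

\begin{proposition}\label{prop-poly}
There is an absolute constant $C_0$, and for all $\delta>0$ and
$\ell\geq1$ there is $c(\delta,\ell)>0$, with the following property.
Let
\[
U=\{i\mid\EE_Q\sigma_{\{i\}}\geq\delta\},\qquad
K=|U|-C_0\sum_{i=1}^N\frac{\vol Q_i(\ell)}{\vol Q}.
\]
If $K\geq32$, then for all real numbers $a_{ij}$,
\[
\sum_{i<j}\EE_Q|a_{ij}+\xi_i+\dots+\xi_{j-1}|
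\geq c(\delta,\ell)\,K^{12/5}.
\]
\end{proposition}

We shall use the following standard estimate for a nonnegative concave
function $\varphi$ on $Q$:
\begin{equation}\label{eq-small}
\PP_Q(\varphi<t)\leq2t/\EE_Q\varphi .
\end{equation}
To check it, note that $t\mapsto\PP_Q(\varphi\geq t)$ is log-concave,
by the Brunn--Minkowski inequality, and equals $1$ at $0$. If it
equals $e^{-a}$ at $t$, it is at most $e^{-at'/t}$ at every $t'\geq t$,
and so $\EE_Q\varphi\leq t+t/a$. When $t\leq\EE_Q\varphi/2$, this gives
$1-e^{-a}\leq a\leq2t/\EE_Q\varphi$. The other case is trivial.

A \emph{block} is a set of $2^k$ indices, not necessarily consecutive.
Its \emph{sub-blocks} are the block itself, its first and second
halves, their halves, and so on. Its \emph{hull} is the least interval
containing it. Given a parameter $u>0$, we call a block $I$
\emph{wide} if $\EE_Q\sigma_I\geq u|I|^{2/5}$. In the next two lemmas,
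it matters that the constants do not depend on $u$.

\begin{lemma}\label{lem-move}
There is an absolute constant $\kappa\in(0,1)$ such that the following
holds. Let $I$ be a block of size $L\geq4$, all of whose sub-blocks
are wide. There are a Lipschitz map $h:\R^N\to\R^N$ and a set
$G\subset Q$ with $\PP_Q(G)\geq19/20$ such that:

{\rm(i)} $h(\xi)$ is supported by $I$ and depends only on the
coordinates in the hull of $I$, and $\xi\mapsto\xi+h(\xi)$ is
injective;

{\rm(ii)} at every $\xi\in G$, the Jacobian of this map is at least
$\kappa$, and
\[
h(\xi)\geq0,\qquad\sum_ih_i(\xi)\geq\kappa uL^{2/5},\qquad
\sum_{i\in J_\sigma}h_i(\xi)\leq\frac{\sigma(\xi)}4
\quad\text{for all constraints }\sigma .
\]
\end{lemma}
\begin{proof}
Let $\tau=\eps uL^{-1/10}$, where $\eps$ is a small absolute constant,
and let $n_\sigma=|J_\sigma\cap I|$. For $i$ in the two middle
quarters of $I$, set
\[
v_i(\xi)=\min\Big(\tau,\
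\min_{\sigma:\,J_\sigma\ni i}\frac{\sigma(\xi)}{\sqrt{n_\sigma}}\Big),
\]
and set $v_i=0$ for the other indices. Let $\hat h=v/(4\sqrt L)$.
Define $h$ in the same way, using only the constraints whose interval
is contained in the hull of $I$.

Each $v_i$ is $1$-Lipschitz in $\xi_I$ for the Euclidean norm. So the
derivative $D$ of $\hat h$ with respect to $\xi_I$ has
Hilbert--Schmidt norm at most $1/4$, and the same holds for $h$. The
maps $\xi\mapsto\xi\pm\hat h(\xi)$ and $\xi\mapsto\xi+h(\xi)$ are
therefore injective, which proves (i). On $Q$ we have $\hat h\geq0$ and
\[
\sum_{i\in J_\sigma}\hat h_i
\leq\frac{\sqrt{n_\sigma}}{4\sqrt L}\,\sigma\leq\frac\sigma4 .
\]
In particular $\xi\mapsto\xi-\hat h(\xi)$ sends $Q$ into itself, so
that $\EE_Q\det(1-D)\leq1$. The determinants $\det(1\pm D)$ are
positive. If $\lambda$ runs over the eigenvalues of $D$, then
\[
\det(1+D)\det(1-D)=\prod|1-\lambda^2|
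\geq1-\sum|\lambda|^2\geq15/16 .
\]
By Markov's inequality, $\det(1+D)\geq1/200$ with probability at least
$99/100$.

Suppose that $v_i<\tau$ for an index $i$ in the middle quarters, and
take a constraint with $i\in J_\sigma$ and
$\sigma<\tau\sqrt{n_\sigma}$. Let $I'$ be a largest sub-block
contained in $J_\sigma$, of size $2^k$. Then $n_\sigma<4\cdot2^k$, so
$\sigma_{I'}<2\tau2^{k/2}$, and there are at most $8$ possibilities
for $I'$ once $i$ and $k$ are given. By~\eqref{eq-small},
\[
\PP_Q(v_i<\tau)\leq32\,\eps\sum_{2^k\leq L}(2^k/L)^{1/10}=O(\eps).
\]
So with probability $1-O(\eps)$, at least $L/4$ indices have
$v_i=\tau$, and then $\sum_i\hat h_i\geq\eps uL^{2/5}/16$.

Finally, the interval of a constraint which is used for $\hat h$ but
not for $h$ contains the first or the last quarter of $I$.
By~\eqref{eq-small}, with probability $1-O(\eps)$ all these
constraints exceed $\tau\sqrt L$. Then $h=\hat h$ in a neighbourhood
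of $\xi$. We take for $G$ the intersection of these three events, with
$\eps$ small enough.
\end{proof}

Fix a power of two $A$ such that $A^{3/5}>4/\kappa$.

\begin{lemma}\label{lem-narrow}
There is an absolute constant $C_0$ such that the following holds. Let
$I$ be a block of size $AL$, with $L\geq\max(4,\ell)$. If $I$ is not
wide but all its other sub-blocks are, then
\[
|I|\leq C_0\sum_{i\in I}\frac{\vol Q_i(\ell)}{\vol Q}.
\]
\end{lemma}
\begin{proof}
With probability at least $1/2$, some constraint with
$J_\sigma\supset I$ is at most $2u(AL)^{2/5}$. Changing $\xi$ into
$-\xi$ if necessary, we may assume that with probability at least
$1/4$ this is true of an upper constraint.

Let $I_1,\dots,I_A$ be the sub-blocks of size $L$, and let $h^a,G_a$
be given by Lemma~\ref{lem-move} for $I_a$. With probability at least
$9/10$, the point $\xi$ belongs to at least half of the sets $G_a$.
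Both events occur on a set of probability at least $3/20$. Let $\xi$
be in this set. By the choice of $A$,
\[
\tfrac12A\,\kappa uL^{2/5}>2u(AL)^{2/5},
\]
so adding to $\xi$ all the vectors $h^a(\xi)$ with $\xi\in G_a$ takes
it out of $Q$. Choose a set $\cA$ of such indices $a$, minimal for
inclusion, with
\[
\eta:=\xi+\sum_{a\in\cA}h^a(\xi)\notin Q .
\]

Each $h^a(\xi)$ changes a constraint by at most a quarter of its value
at $\xi$, so $|\cA|\geq5$. By minimality, the interval of every
constraint violated by $\eta$ meets all the blocks $I_a$, $a\in\cA$.
It therefore contains $I_{a_2}$, $I_{a_3}$ and $I_{a_4}$, where
$a_1<a_2<\cdots$ are the elements of $\cA$. In particular, $\eta$ lies
in the ambient box.

Let $\sigma$ be a constraint whose value at $\eta$ is least, and let
$a$ be $a_2$ or $a_4$. Move along the segment from $\eta$ to the point
$\eta-h^a(\xi)$, which is in $Q$. The constraints satisfied at $\eta$
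remain so, and the violated ones all increase at the same rate. So the
point of the segment at which $\sigma$ vanishes belongs to $Q$. The two
choices of $a$ give the points $\xi^-$ and $\xi^+$ of
Definition~\ref{def-shadow}. Thus $\eta\in Q_i(\ell)$ for all
$i\in I_{a_3}$.

One and the same set $\cA$ can be used for a set of points $\xi$ of
probability at least $\frac3{20}2^{-A}$. The hulls of the blocks $I_a$
are disjoint, so on this set $\xi\mapsto\eta$ is injective, with
Jacobian at least $\kappa^A$. Hence
$\vol Q_i(\ell)\geq\frac3{20}(\kappa/2)^A\vol Q$ for $|I|/A$ indices
$i\in I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-poly}]
Let $L_0=A\max(4,\ell)$ and $u=\delta/L_0$. Then every block contained
in $U$ and of size at most $L_0$ is wide.

We build blocks in successive rounds, starting from the singletons of
$U$. In each round, we merge the remaining blocks in consecutive
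pairs, from left to right. We discard the last block if it is
unpaired, and we discard every merged block which is not wide. All the
sub-blocks of a remaining block are wide. We continue until nothing
remains.

The blocks discarded for not being wide are disjoint, and
Lemma~\ref{lem-narrow} applies to each of them. So the blocks
discarded for being unpaired have total size at least $K$. Their sizes
are distinct powers of two. Hence there is a block $I$, with
$|I|\geq K/2\geq16$, all of whose sub-blocks are wide.

Apply Lemma~\ref{lem-move} to the second quarter of $I$. Take $i$ in
the first quarter and $j$ in the last, and put
$\varphi(\xi)=a_{ij}+\xi_i+\dots+\xi_{j-1}$. The map
$\xi\mapsto\xi+h(\xi)$ sends $G$ injectively into $Q$, with Jacobian
at least $\kappa$. Therefore
\[
(1+\kappa^{-1})\,\EE_Q|\varphi|
\geq\EE_Q\big[1_G\big(|\varphi(\xi)|+|\varphi(\xi+h(\xi))|\big)\big]
\geq\tfrac{19}{20}\,\kappa u\,(|I|/4)^{2/5}.
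\]
It remains to sum over the $|I|^2/16$ pairs $(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-string}]
Assume (SC), take $F=E_n$, and let $Q$ be the section containing the
actual weights. Given the weights outside $S\cap F$, the box $\Theta$
and the cell, the vector $\xi$ is uniform on $Q$. We have
$\EE N=\rho|F|$, for some $\rho>0$ independent of $n$.

We first bound $\EE|U|$ from below. The number $\sigma_{\{i\}}(\xi)$
is the distance from $\xi$ to the boundary of $Q$ along the $i$th
axis. Two cells on which $m_e=1/2$ are separated by a hyperplane
parallel to the axis of $b_e$, so almost every parallel to this axis
meets at most one such cell. Consequently, the expected number of
indices with $\sigma_{\{i\}}(\xi)\leq2\delta$ is at most
$|F|\,\EE\min(1,4\delta/|\Theta_e|)$. For $i\notin U$, this inequality
holds with $\PP_Q$-probability at least $1/2$. We can thus fix
$\delta$, independently of $n$, such that $\EE|U|\geq\rho|F|/2$.

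By~\eqref{eq-rare}, we can fix $\ell$ with
$C_0\theta(\ell)\leq\rho/4$. Proposition~\ref{prop-shadow} then gives
$\EE K\geq\rho|F|/4$.

Let $z_i\in\Lambda_n$ be the initial site of $e_i$. These sites are
distinct. Since $s$ vanishes on the string,
\[
\Phi(z_j)-\Phi(z_i)=a_{ij}+\xi_i+\dots+\xi_{j-1},
\]
where $a_{ij}$ depends only on the cell and on the weights outside
$F$. From Lemma~\ref{lem-div}, Proposition~\ref{prop-poly} and
Jensen's inequality, we obtain
\[
Cn^{2d+1}\geq\sum_{z,z'\in\Lambda_n}\EE|\Phi(z)-\Phi(z')|
\geq c(\delta,\ell)\big((\rho|F|/4)^{12/5}-32^{12/5}\big).
\]
The right-hand side is of order $n^{2d+2d/5}$. When $d\geq3$, this is
a contradiction for large $n$.
\end{proof}

\section{Strict potentials and large tori: proofs of
Theorem~\ref{th-unique} and Corollary~\ref{cor-torus}}\label{sec-end}

\begin{proof}[Proof of Theorem~\ref{th-unique}]
By Theorem~\ref{th-string}, $M(b):=m(b)$ is an assignment. Point (i)
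follows from Propositions~\ref{prop-dual} and~\ref{prop-sat}.

For (ii), we use the algorithm of~\cite[Section~5]{AGK}, with bounded
corrections instead of summable ones. Contract each edge of $M$ to a
node, and regard every other edge $xy$ as an arc from the node of $x$
to the node of $y$. Lowering $\Phi$ at both sites of a node lowers the
slacks of the outgoing arcs and raises those of the incoming arcs. The
arcs of $\sat$ form a locally finite directed graph, with no circuit
and no doubly infinite directed path. Let $\operatorname{lp}(v)$ and
$\operatorname{ep}(v)$ be the suprema of the lengths of its paths
leaving and entering the node $v$. By K\"onig's lemma, one of them is
finite.

For $k=0,1,2,\dots$ in turn, lower $\Phi$ at each node with
$\operatorname{lp}=k$ by the minimum of $1$ and half the least current
slack of its outgoing arcs. By induction this amount is positive, so
the incoming arcs of these nodes acquire a positive slack. Positive
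slacks stay positive. At the end, the arcs of zero slack join nodes
with $\operatorname{lp}=\infty$, which have
$\operatorname{ep}<\infty$. We treat these nodes symmetrically,
raising $\Phi$ in increasing order of $\operatorname{ep}$.

Each node is moved once, by at most $1$. So the new slack is
integrable, and it vanishes exactly on $M$. Even translations commute
with this construction. Odd translations exchange it with the
construction in which the roles of $X$ and $Y$ are reversed. The
average of the two slacks is thus a factor. If $\Phi'$ is its
potential, we put $g=\Phi'|_X$ and $f=-\Phi'|_Y$.

Clearly $Bf=g$. If $Bh=g$, the edges of $M$ show that $h\geq f$. The
maximum defining $(Bh)_x$ can then reach $g_x$ only at the partner $y$
of $x$, which forces $h_y=f_y$. The same argument applies to $B^T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-torus}]
Translate $(b,M_n,M_n^*)$ by a uniformly random element of the torus.
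By Proposition~\ref{prop-dual}, in every subsequential limit in law
both assignments are invariant and optimal, so both equal $M(b)$. This
proves (ii). It also shows that $(b,M_n^*)$ converges in law to
$(b,M(b))$. Approximating $M_e(b)$ in $L^1$ by bounded continuous
functions of finitely many weights gives (i).

For (iii), let $D_eV_n$ be the difference between $V_n$ and its
average over $b_e$. Let $M^*_{n,e}(t)$ be the value of $M^*_{n,e}$
when $b_e$ is replaced by $t$. This is the derivative of $V_n$ in that
variable, so
\[
D_eV_n=\int\Big(\int_{t'}^{b_e}M^*_{n,e}(t)\,dt\Big)\varrho(t')\,dt'.
\]
Since $\{\varrho>0\}$ is an interval, (i) and dominated convergence
show that $D_eV_n$ converges in $L^2$.

Write the orthogonal (Hoeffding) decomposition
$V_n-\EE V_n=\sum_HV_{n,H}$, where $H$ runs over the nonempty sets of
edges. Then $D_eV_n=\sum_{H\ni e}V_{n,H}$. Hence each $V_{n,H}$ has a
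limit $V_H$ in $L^2$, and
\[
\lim_{r\to\infty}\limsup_{n\to\infty}
\sum_{H\ni e,\ \operatorname{diam}H>r}\EE V_{n,H}^2=0 .
\]
So for $r$ and then $n$ large, $n^{-d/2}(V_n-\EE V_n)$ is arbitrarily
close in $L^2$ to $n^{-d/2}\sum V_H$, the sum being over the sets $H$
of diameter at most $r$ in the torus. The central limit theorem for
finitely dependent stationary fields applies to this sum, and the
convergence follows. The limiting variance is at least
$\EE V_{\{e\}}^2$. This is positive, because $V_{\{e\}}$ is a function
of $b_e$ with derivative $\PP(M_e=1\mid b_e)$, whose mean is $1/(2d)$.
\end{proof}

\end{document}
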